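# STRUCTURE AND COMPLEXITY OF THE OPTIMAL FILTER IN NOISY LINEAR ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter design problem from linear Bayesian estimation is studied. A random vector $\theta$ is observed through $y=P(H\theta+\eta)+w$, and $P$ must minimize the mean-square error of the best affine estimate subject to $\operatorname{tr}(PP^*)\le p$. For white $\eta$, Hager and Luo found an optimal filter of the form $V\Sigma\Pi U^*$, with $\Pi$ a permutation matrix, when $H=I$ and, under a nondegeneracy hypothesis, when $\theta$ is white. Here the singular value decomposition of an optimal filter is expressed through a maximization over orthonormal vectors and powers, assuming only that $\theta$ and $w$ have nonsingular covariances. The form $V\Sigma\Pi U^*$ follows, with $U$ independent of $p$ and without any nondegeneracy hypothesis, whenever two explicit matrices commute. This condition is also necessary if $H\theta+\eta$ has nonsingular covariance and $\dim y\ge\operatorname{rank}H$. For white $\theta$ and $\eta$, at every power some optimal permutation avoids the patterns 132 and 3412, and each such permutation is the unique optimum for some data. In this case, finding an optimal permutation is NP-hard, but there is a fully polynomial approximation scheme.

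**Key words.** linear Bayesian estimation, mean-square error, singular value decomposition, pattern avoidance, NP-hardness

**AMS subject classifications.** 93E10, 15A42, 68Q17, 05A05

## 1. Introduction

Consider the observation

$$y=P(H\theta+\eta)+w,\tag{1.1}$$

in which $H\in\mathbb C^{n\times l}$ is a given nonzero matrix and the filter $P\in\mathbb C^{m\times n}$ is to be designed. The signal $\theta$, the sensor noise $\eta$, and the channel noise $w$ are uncorrelated, with covariances $T^{-1}$, $N$, and $W$. Throughout, $T$ and $W$ are positive definite and $N$ is positive semidefinite. By [7, Thm. 12.1], minimizing the error of the best affine estimate of $\theta$ with power $p>0$ means solving

$$\min_P\ \mathcal E(P):=\operatorname{tr}\big((PH)^*(W+PNP^*)^{-1}PH+T\big)^{-1}\quad\text{subject to }\operatorname{tr}(PP^*)\le p.\tag{1.2}$$

Applications to sensor fusion and to the design of training and spreading sequences are described in [4].

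For $N=0$, the case $T=I$ was studied in [3] and the case $H=I$ in [9]. The closest work to ours is that of Hager and Luo [4], who take $N=I$. For $H=I$ they obtain a solution $V_w\Sigma\Pi U^*$, where $V_w$ diagonalizes $W$, $U$ is unitary and independent of $p$, $\Sigma$ is diagonal, and $\Pi$ is an explicit permutation matrix. For $T=I$ they obtain the same form, provided that a matrix built from the unknown solution has distinct positive diagonal entries [4, Lem. 2.5, Cor. 2.7]. In that case they identify $\Pi$ for very large and very small $p$, and they test a heuristic for the powers in between.

To describe the general problem, put

$$B=HT^{-1},\qquad Q=BB^*,\qquad R=HT^{-1}H^*+N.$$

If $R$ is invertible, then $\mathcal E(P)$ differs by a constant from the weighted error $\operatorname{tr}\,G(R^{-1}+P^*W^{-1}P)^{-1}$, where $G=R^{-1}QR^{-1}$. Katselis et al. [6, Thm. 5] treat this objective for $G=I$ and $G=R^{-1}$, using an exhaustive search for the ordering in the second case. Matrix-monotonic optimization [15] supplies the left singular vectors for general $G$, but gives the right singular vectors only in a high-power approximation. For unweighted spectral criteria with a common norm bound on the design vectors, a polynomial algorithm is given in [8].

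Our main results are the following.

1. For arbitrary data, there is an optimal filter that assigns to each eigenvector of $W$ in use a single scalar $v_j^*\theta$, with the $v_j$ orthonormal. Its right singular vectors are proportional to $(I+x_jR)^{-1}Bv_j$. The $v_j$ and the scalars $x_j$ solve an explicit, generally nonconvex, reduced problem (Theorem 2.3).
2. If $QR=RQ$, then there is a solution $V_w\Sigma\Pi U^*$ with $U$ independent of $p$ (Theorem 2.4). This covers the cases in [3, 4, 9] and removes the nondegeneracy hypothesis of [4]. The converse holds when $R$ is invertible and $m\ge\operatorname{rank}H$ (Theorem 2.6).
3. For $T=N=I$, the permutations avoiding 132 and 3412 form the smallest set that contains an optimal permutation for all $H$, $W$, and $p$ (Theorem 5.2). Finding an optimal one is NP-hard (Theorem 6.1), but the minimum can be approximated to any relative accuracy in fully polynomial time (Theorem 7.1).

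The analysis keeps the estimator as a variable and rotates it together with the filter. Related rotations are used in transceiver design [12] and for linear autoencoders [1]. The step from unitary matrices to permutations is the device of Hoffman and Wielandt [5].

Section 2 proves the structure theorems, and section 3 computes $\Sigma$ for a given permutation. Section 4 gives a condition under which the permutation does not depend on $p$. Sections 5 and 6 treat $T=N=I$ at arbitrary power, and section 7 gives approximation algorithms.

**Notation.** The columns of the unitary matrix $V_w$ are $f_1,\dots,f_m$, where $Wf_j=\omega_jf_j$ and $\omega_1\le\dots\le\omega_m$. We write $\rho=\operatorname{rank}H$ and $M=\min\{m,\rho\}$. The positive singular values of $H$ are $\lambda_1\ge\dots\ge\lambda_\rho$. The range of $B^*$, which has dimension $\rho$, is $\mathcal V$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Finally,

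$$K(x)=xB^*(I+xR)^{-1}B,\qquad x\ge0.$$

## 2. Solution structure

For $F\in\mathbb C^{l\times m}$, the estimate $\mathbf E\theta+F(y-\mathbf Ey)$ has mean-square error

$$J(F,P)=\operatorname{tr}T^{-1}-2\operatorname{Re}\operatorname{tr}(FPB)+\operatorname{tr}(FPRP^*F^*)+\operatorname{tr}(FWF^*).\tag{2.1}$$

The first three terms are the error when $w=0$, so their sum is nonnegative. For fixed $P$, the minimum of $J$ is $\mathcal E(P)$, and it is attained only at

$$F=B^*P^*(W+PRP^*)^{-1}.\tag{2.2}$$

We call this matrix the *decoder* of $P$. Its range lies in $\mathcal V$.

**LEMMA 2.1.** *If $P$ solves (1.2) and $F$ is its decoder, then there is a $\mu>0$ such that*

$$F^*B^*=F^*FPR+\mu P,\qquad F^*FW=\mu PP^*,\qquad \mu p\le\operatorname{tr}T^{-1}.\tag{2.3}$$

*Proof.* Every filter with $PB\ne0$ has error below $\operatorname{tr}T^{-1}$, so the optimal $P$ and $F$ are nonzero. The pair $(F,P)$ minimizes $J$ under the power constraint, whose gradient is nonzero at $P$. Stationarity in $P$ gives the first equation, with a multiplier $\mu\ge0$.

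Multiply that equation on the right by $P^*$. By (2.2), its left side becomes $F^*F(W+PRP^*)$, which gives the second equation. Since $F\neq0$, we have $\mu>0$ and the constraint is active. Hence $\mu p=\operatorname{tr}(FWF^*)\le J(F,P)\le\operatorname{tr}T^{-1}$. □

If $F$ maps the eigenvectors of $W$ to orthogonal vectors, then the error splits into independent terms.

**LEMMA 2.2.** *Let $F=\sum_{j\in S}d_jv_jf_j^*$, where $S\subset\{1,\dots,m\}$, $d_j\ge0$, and the $v_j$ are orthonormal. For any $P$, put $x_j=\|P^*f_j\|^2/\omega_j$. Then*

$$J(F,P)\ge\operatorname{tr}T^{-1}-\sum_{j\in S}v_j^*K(x_j)v_j.$$

*Equality holds if $d_jP^*f_j=x_j(I+x_jR)^{-1}Bv_j$ for all $j\in S$ and $d_j=0$ whenever $x_j=0$.*

*Proof.* Let $\phi_j=d_jP^*f_j$, so that $FP=\sum v_j\phi_j^*$. Then

$$J(F,P)=\operatorname{tr}T^{-1}-\sum_{j\in S}\big[\,2\operatorname{Re}\phi_j^*Bv_j-\phi_j^*R\phi_j-\omega_jd_j^2\,\big].$$

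If $x_j=0$, the bracket equals $-\omega_jd_j^2\le0$. If $x_j>0$, then $\omega_jd_j^2=\|\phi_j\|^2/x_j$, and the bracket equals

$$2\operatorname{Re}\phi_j^*Bv_j-\phi_j^*(R+x_j^{-1}I)\phi_j.$$

This concave quadratic has maximum $v_j^*K(x_j)v_j$, attained at $\phi_j=x_j(I+x_jR)^{-1}Bv_j$. □

We are led to the reduced problem

$$\begin{gathered}\Gamma=\max_{v,x}\ \sum_{j=1}^Mv_j^*K(x_j)v_j\\ \text{subject to }v_1,\dots,v_M\in\mathcal V\text{ orthonormal},\quad x\ge0,\quad\sum_{j=1}^M\omega_jx_j\le p.\end{gathered}\tag{2.4}$$

For a feasible $(v,x)$ we have $Bv_j\ne0$, and we define

$$P=\sum_{j=1}^M\sqrt{\omega_jx_j}\,f_jz_j^*,\qquad z_j=\frac{(I+x_jR)^{-1}Bv_j}{\|(I+x_jR)^{-1}Bv_j\|}.\tag{2.5}$$

**THEOREM 2.3.** *The minimum in (1.2) is $\operatorname{tr}T^{-1}-\Gamma$. For every $(v,x)$ feasible in (2.4), the filter (2.5) is feasible in (1.2) and*

$$\mathcal E(P)\le\operatorname{tr}T^{-1}-\sum_{j=1}^Mv_j^*K(x_j)v_j.\tag{2.6}$$

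*If $(v,x)$ solves (2.4), then this filter solves (1.2), and the $z_j$ with $x_j>0$ are orthonormal, so that (2.5) is a singular value decomposition. Moreover, there is then a $\mu>0$ with $\|(I+x_jR)^{-1}Bv_j\|^2=\mu\omega_j$ whenever $x_j>0$.*

*Proof.* Let $P$ be any feasible filter. Its decoder has rank at most $M$ and range in $\mathcal V$. It can therefore be written as $F=\sum_{j=1}^Md_jv_jg_j^*$, with $d_1\ge\dots\ge d_M\ge0$, orthonormal $v_j\in\mathcal V$, and orthonormal $g_j\in\mathbb C^m$.

Choose a unitary $O$ with $Og_j=f_j$, and replace $(F,P)$ by $(FO^*,OP)$. Neither $FP$ nor $\operatorname{tr}(PP^*)$ changes. The last term of (2.1) changes from $\sum d_j^2\,g_j^*Wg_j$ to $\sum d_j^2\omega_j$. Ky Fan's inequalities $\sum_{j\le k}g_j^*Wg_j\ge\sum_{j\le k}\omega_j$ (see [10]) and summation by parts show that it does not increase. Lemma 2.2 applies to the new pair, and the resulting $x$ satisfies $\sum\omega_jx_j\le p$. Hence $\mathcal E(P)\ge\operatorname{tr}T^{-1}-\Gamma$.

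Now let $(v,x)$ be feasible in (2.4). The filter (2.5) has power $\sum\omega_jx_j\le p$. Put

$$F=\sum_{j=1}^M d_jv_jf_j^*,\qquad d_j=\sqrt{x_j/\omega_j}\;\|(I+x_jR)^{-1}Bv_j\|.$$

Equality holds in Lemma 2.2. This proves (2.6) and the formula for the minimum.

If $(v,x)$ is optimal, then $J(F,P)$ equals that minimum. Thus $P$ is optimal and $F$ is its decoder. Lemma 2.1 gives $\mu PP^*=\sum\omega_jd_j^2f_jf_j^*$. In the basis $f_j$, the off-diagonal entries of this equation give the orthogonality of the $z_j$ with $x_j>0$. The diagonal entries give $d_j^2=\mu x_j$, which is the last assertion. □

Next suppose that $QR=RQ$. Let $U$ be a unitary matrix whose columns satisfy $Qu_i=q_iu_i$ and $Ru_i=r_iu_i$, with $q_1\ge\dots\ge q_\rho>0$. For $i\le\rho$, define

$$\kappa_i(x)=\frac{q_ix}{1+r_ix}.$$

**THEOREM 2.4.** *If $QR=RQ$, then*

$$\Gamma=\max_{\pi,x}\ \sum_{j=1}^M\kappa_{\pi(j)}(x_j)\quad\text{subject to }x\ge0,\quad\sum_{j=1}^M\omega_jx_j\le p,\tag{2.7}$$

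*where $\pi$ ranges over the permutations of $\{1,\dots,\rho\}$. Every maximizer yields a solution of (1.2), namely*

$$P=\sum_{j=1}^M\sqrt{\omega_jx_j}\,f_ju_{\pi(j)}^*=V_w\Sigma\Pi U^*.\tag{2.8}$$

*Proof.* The vectors $e_i=B^*u_i/\sqrt{q_i}$, $i\le\rho$, are an orthonormal basis of $\mathcal V$. We have $B=\sum\sqrt{q_i}\,u_ie_i^*$ and $K(x)=\sum\kappa_i(x)e_ie_i^*$.

Given a feasible $(v,x)$, extend the $v_j$ to an orthonormal basis of $\mathcal V$, and set $x_j=0$ for $j>M$. The objective in (2.4) becomes

$$\sum_{i,j=1}^\rho|e_i^*v_j|^2\,\kappa_i(x_j).$$

The matrix $(|e_i^*v_j|^2)$ is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutation matrices. Hence some choice $v_j=e_{\pi(j)}$ does at least as well with the same $x$. For this choice, (2.5) gives $z_j=u_{\pi(j)}$. □

**COROLLARY 2.5.** *Problem (1.2) has a solution (2.8) for every $p$ in each of the following cases:*

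(a) *$T=I$ and $N$ commutes with $HH^*$;*

(b) *$H=I$ and $N$ commutes with $T$;*

(c) *$N=\nu I$ with $\nu\ge0$, and $T$ commutes with $H^*H$.*

*Proof.* In each case $Q=HT^{-2}H^*$ commutes with both $HT^{-1}H^*$ and $N$. □

We now show that commutativity is needed.

**THEOREM 2.6.** *Let $R$ be invertible and $m\ge\rho$. Suppose there is a fixed unitary $U$ such that, for an unbounded set of powers $p$, (1.2) has a solution $V_w\Sigma\Pi U^*$. Here the nonnegative diagonal matrix $\Sigma$ and the permutation matrix $\Pi$ may depend on $p$. Then $QR=RQ$.*

*Proof.* Let $p\to\infty$ along a sequence on which $\Pi$ and the set $S=\{j:\Sigma_{jj}>0\}$ are constant. Then $P=\sum_{j\in S}\sqrt{\omega_jx_j}\,f_jz_j^*$, where $x_j>0$ and the orthonormal vectors $z_j$ do not depend on $p$. By the second equation in (2.3), the decoder is $F=\sum_{j\in S}\sqrt{\mu x_j}\,v_jf_j^*$ with orthonormal $v_j\in\mathcal V$. The first equation then gives

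$$R^{-1}Bv_j=\sqrt{\mu\omega_j}\,(R^{-1}+x_jI)z_j,\qquad j\in S.\tag{2.9}$$

As $x\to\infty$, $K(x)$ increases to $K_\infty=B^*R^{-1}B$, which is positive definite on $\mathcal V$. Since $M=\rho$, we have $\Gamma\to\operatorname{tr}K_\infty$. On the other hand, Lemma 2.2 gives $\Gamma\le\sum_{j\in S}v_j^*K_\infty v_j$. If $|S|<\rho$, this sum falls short of $\operatorname{tr}K_\infty$ by at least the smallest positive eigenvalue of $K_\infty$. Thus $|S|=\rho$ and the $v_j$ are a basis of $\mathcal V$. It follows that

$$G:=R^{-1}QR^{-1}=\sum_{j\in S}(R^{-1}Bv_j)(R^{-1}Bv_j)^*=YZY,$$

where $Z=\sum\omega_jz_jz_j^*$ and $Y=\sqrt\mu\,\big(R^{-1}+\sum x_jz_jz_j^*\big)$.

By (2.3), $\mu\to0$. By (2.9), the distance from the bounded vector $R^{-1}Bv_j$ to the line through $z_j$ therefore tends to zero. Passing to a subsequence, we get $G=\sum c_jz_jz_j^*$ with $c_j\ge0$. As $G$ has rank $\rho$, its range is the span $\mathcal Z$ of the $z_j$.

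Fix one $p$ in the sequence. The range of $YZY$ is $Y\mathcal Z$, so $\mathcal Z$ is invariant under $Y$. On $\mathcal Z$, the matrix $Z^{1/2}YZ^{1/2}$ is the positive definite square root of $Z^{1/2}GZ^{1/2}$, which is diagonal in the basis $z_j$. Hence each $z_j$ is an eigenvector of $Y$, and therefore of $R^{-1}$. So $R$ commutes with $G$, and hence with $Q=RGR$. □

## 3. The optimal Σ

In this section and the next, $QR=RQ$. For $i\le\rho$, the vector $u_i$ lies in the range of $H$, so $r_i>0$. Put $a_i=1/r_i$ and $b_i=\sqrt{q_i}/r_i$. Then $\kappa_i(x)=q_i/r_i-b_i^2/(a_i+x)$. With the convention that $x_j=0$ for $j>M$, problem (2.7) becomes

$$\min_{\pi,x}\ \Phi(\pi,x):=\sum_{j=1}^\rho\frac{b_{\pi(j)}^2}{a_{\pi(j)}+x_j}\quad\text{subject to }x\ge0,\quad\sum_{j=1}^M\omega_jx_j\le p.\tag{3.1}$$

The minimum in (1.2) is $\mathcal E_0+\min\Phi$, where $\mathcal E_0=\operatorname{tr}T^{-1}-\sum_{i\le\rho}q_i/r_i\ge0$ is the error of the best affine estimate based on $H\theta+\eta$ itself. For a given $\pi$, the powers follow from the usual water filling, as in [4, Thm. 3.1].

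**LEMMA 3.1.** *For fixed $\pi$, the solution of (3.1) is*

$$x_j=\max\Big\{\frac{b_{\pi(j)}}{\sqrt{\mu\omega_j}}-a_{\pi(j)},\,0\Big\},\qquad j\le M,$$

*where $\mu>0$ is chosen so that $\sum\omega_jx_j=p$.*

*Proof.* This $x$ is the unique minimizer of $\Phi(\pi,x)+\mu\sum\omega_jx_j$ over $x\ge0$. Its power varies continuously from $\infty$ to $0$ as $\mu$ increases, so it equals $p$ for some $\mu$. □

To compare different permutations, we write $t_j=\sqrt{\omega_j}$ and define

$$c(\pi)=\sum_{j=1}^M\big(2b_{\pi(j)}t_j-a_{\pi(j)}t_j^2\big),\qquad p(\pi)=\sum_{j=1}^M\big(b_{\pi(j)}t_j-a_{\pi(j)}t_j^2\big).$$

**LEMMA 3.2.** *Suppose that $M=\rho$ and $t_j<b_i/a_i$ for all $i,j\le M$. Then $\Phi(\pi,x)\ge c(\pi)-p$ for every feasible $(\pi,x)$. For a given $\pi$, equality holds for some feasible $x$ if and only if $p=p(\pi)$.*

*Proof.* We have $b^2/(a+x)+t^2(a+x)\ge2bt$, with equality exactly when $x=b/t-a$. Summing gives $\Phi(\pi,x)\ge c(\pi)-\sum t_j^2x_j\ge c(\pi)-p$. The vector $x$ that makes the first inequality an equality is positive and has power $p(\pi)$. □

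## 4. Optimal permutation independent of the power

We first record a simple fact. Rearranging the pairs $(\pi(j),x_j)$, $j\le M$, so that $x$ is nonincreasing leaves $\Phi$ unchanged. Because the $\omega_j$ are nondecreasing, it does not increase the power. So (3.1) has a solution with

$$x_1\ge x_2\ge\dots\ge x_\rho.\tag{4.1}$$

**THEOREM 4.1.** *Suppose that $QR=RQ$ and that the ordering $q_1\ge\dots\ge q_\rho$ also gives $b_1\ge\dots\ge b_\rho$. Then the identity permutation is optimal for every $p$.*

*Proof.* The derivative $\kappa_i'(x)=(q_i^{-1/2}+x/b_i)^{-2}$ is nonincreasing in $i$. Hence $\kappa_i(x)+\kappa_k(x')\ge\kappa_k(x)+\kappa_i(x')$ whenever $i<k$ and $x\ge x'$. Starting from a solution that satisfies (4.1), we can therefore remove all inversions of $\pi$ without decreasing the objective in (2.7). □

If $H=I$ and $N=\nu I$, an eigenvalue $\vartheta$ of $T$ gives $q=\vartheta^{-2}$ and $b=1/(1+\nu\vartheta)$. Thus [4, Thm. 4.1] is a special case. The theorem also applies when $T=N=I$ and $\lambda_1\le1$.

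## 5. Optimal permutation for T = N = I and arbitrary power

Now let $T=N=I$. Then $a_i=a(\lambda_i)$ and $b_i=b(\lambda_i)$, where

$$a(\lambda)=\frac1{1+\lambda^2},\qquad b(\lambda)=\frac{\lambda}{1+\lambda^2}.$$

With $s_j=x_j/(1+x_j)$, the function $\Phi$ differs by a constant from

$$\sum_{j=1}^M\frac1{1+\lambda_{\pi(j)}^2s_j}.\tag{5.1}$$

Each term is nonincreasing in $\lambda_{\pi(j)}$, so only the $M$ largest singular values are needed. We may therefore take $\pi(j)=j$ for $j>M$ and regard $\pi$ as a permutation of $\{1,\dots,M\}$.

A permutation *contains 132* if $\pi(i)<\pi(k)<\pi(j)$ for some $i<j<k$. It *contains 3412* if $\pi(j)<\pi(k)<\pi(h)<\pi(i)$ for some $h<i<j<k$. Let $\mathcal F_M$ be the set of permutations of $\{1,\dots,M\}$ containing neither. The sizes of these sets are the alternate Fibonacci numbers $1,2,5,13,34,\dots$; see [14]. We need the following elementary description.

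**LEMMA 5.1.** *For $M\ge2$, a permutation $\pi$ lies in $\mathcal F_M$ if and only if it has an entry*

$$\pi(M)=M,\qquad\pi(M)=1,\qquad\text{or}\qquad\pi(1)=M\tag{5.2}$$

*whose deletion leaves, after relabeling, a member of $\mathcal F_{M-1}$.*

*Proof.* Let $\pi\in\mathcal F_M$, and suppose that the value $M$ is neither first nor last. Since 132 is absent, every entry to its left exceeds every entry to its right. Since 3412 is absent, the entries to its right decrease. Hence $\pi(M)=1$. Deleting an entry creates no pattern. Conversely, an entry of the form (5.2) cannot belong to an occurrence of 132 or 3412. □

**THEOREM 5.2.** *Let $T=N=I$.*

(a) *For all $H$, $W$, and $p$, some optimal permutation lies in $\mathcal F_M$.*

(b) *For every $\pi\in\mathcal F_M$, there are positive diagonal $M\times M$ matrices $H$ and $W$ and a power $p$ for which $\pi$ is the only optimal permutation.*

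*Proof.* (a) Fix an optimal $x$ satisfying (4.1), so that $s$ is nonincreasing. It suffices to show that, for any nonnegative nonincreasing sequences $\lambda$ and $s$, some minimizer of (5.1) lies in $\mathcal F_M$. By continuity and the finiteness of $\mathcal F_M$, we may assume that both sequences are positive and strictly decreasing.

Let $\pi$ be a minimizer and put $\gamma_j=\lambda_{\pi(j)}^2s_j$. The effect of an exchange is given by

$$\frac1{1+\alpha s}+\frac1{1+\alpha's'}-\frac1{1+\alpha s'}-\frac1{1+\alpha's}
=\frac{(\alpha-\alpha')(s-s')(\alpha\alpha'ss'-1)}{(1+\alpha s)(1+\alpha's')(1+\alpha s')(1+\alpha's)}.$$

No exchange lowers (5.1). Hence, for $j<k$,

$$\begin{aligned}\pi(j)<\pi(k)&\ \Longrightarrow\ \gamma_j\gamma_k\le1\ \text{ and }\ \gamma_j>\gamma_k,\\ \pi(j)>\pi(k)&\ \Longrightarrow\ \gamma_j\gamma_k\ge1.\end{aligned}$$

An occurrence of 132 at $i<j<k$ would give $1\ge\gamma_i\gamma_k>\gamma_j\gamma_k\ge1$. An occurrence of 3412 at $h<i<j<k$ would give $\gamma_i^2<\gamma_h\gamma_i\le1$ and $\gamma_k^2<\gamma_j\gamma_k\le1$, contradicting $\gamma_i\gamma_k\ge1$. Thus $\pi\in\mathcal F_M$.

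(b) Consider the symmetric function

$$\psi(\xi,\zeta)=(1-\xi\zeta)^2-(1-\xi)^2-(1-\zeta)^2=(1-\xi)(1-\zeta)(\xi+\zeta+\xi\zeta-1).$$

We claim that there are strictly increasing sequences $\xi_j,\zeta_i\in(0,1)$ and positive weights $g_j,h_i$ such that

$$\psi(\xi_j,\zeta_i)\le g_j+h_i,\quad\text{with equality exactly when }i=\pi(j).\tag{5.3}$$

For $M=1$, take $\xi_1=\zeta_1=1/2$ and $g_1=h_1=1/32$. For $M\ge2$, delete an entry (5.2) and apply the induction hypothesis to what remains. In the three cases of (5.2), respectively, insert the new pair

$$(\xi,\zeta)=(1-\delta,1-\delta),\qquad(1-\delta,\delta),\qquad(\delta,1-\delta).$$

For small $\delta>0$, the new coordinates take the required places in the two orderings, and $\psi(\xi,\zeta)>0$. Give each of them the weight $\psi(\xi,\zeta)/2$. For an old coordinate $\zeta_i$, the value $\psi(\xi,\zeta_i)$ tends to $0$ or to $-(1-\zeta_i)^2$ as $\delta\to0$, so it is eventually below $h_i$. Likewise, $\psi(\xi_j,\zeta)<g_j$ for every old $\xi_j$ when $\delta$ is small. This proves the claim.

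Summing (5.3) shows that $\pi$ is the only permutation $\sigma$ that maximizes $\sum_j\psi(\xi_j,\zeta_{\sigma(j)})$, or equivalently $\sum_j(1-\xi_j\zeta_{\sigma(j)})^2$. Set $\lambda_i=L/\zeta_i$ and $t_j=L\xi_j$ with $L>0$. Then $t_j<\lambda_i=b_i/a_i$, and

$$c(\sigma)=\sum_i\frac{\lambda_i^2}{1+\lambda_i^2}-\sum_j\frac{(1-\xi_j\zeta_{\sigma(j)})^2}{1+\zeta_{\sigma(j)}^2/L^2}.$$

For large $L$, the only minimizer of $c$ is $\pi$. By Lemma 3.2, $\pi$ is the only optimal permutation when $p=p(\pi)$. □

## 6. Complexity of the optimal permutation

At very large and very small power, [4] finds the optimal permutation by sorting. No polynomial-time rule covers all powers unless $\mathsf P=\mathsf{NP}$.

**THEOREM 6.1.** *Let $T=N=I$, let $H$ and $W$ be positive diagonal matrices with rational entries, and let $p$ be rational. It is NP-hard to decide whether the minimum in (1.2) is at most a given rational number. It is also NP-hard to find an optimal permutation in (3.1).*

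*Proof.* We reduce from the NP-complete subset sum problem [2]: given positive integers $d_0,d_1,\dots,d_g$, decide whether some subset of $d_1,\dots,d_g$ has sum $d_0$. Let $l=m=n=2g$ and

$$\epsilon=\frac1{100g^2},\qquad D=(g+2)\max_{k\ge1}d_k,\qquad\delta=\frac{\epsilon}{gD}.$$

For $\lambda\ne\lambda'$, define

$$\tau(\lambda,\lambda')=\frac{b(\lambda)-b(\lambda')}{a(\lambda)-a(\lambda')}=\frac{\lambda\lambda'-1}{\lambda+\lambda'}.$$

The data consist of $g$ groups. Group $k$ contains two singular values of $H$,

$$\alpha_k=2+\delta D(k-1),\qquad\beta_k=\alpha_k+\delta(k+1)d_k,$$

and the square roots of two eigenvalues of $W$,

$$t_k^\pm=\tau(\alpha_k,\beta_k)\pm h_k,\qquad h_k=\frac{3\delta d_k}{25\,(b(\alpha_k)-b(\beta_k))}.$$

These are rational numbers of polynomial length, and $2=\alpha_1<\beta_1<\alpha_2<\dots<\beta_g<2+\epsilon$.

We have $b'(2)=-3/25$ and $|b''|\le1/25$ on $[2,2.01]$. The mean value theorem gives $|h_k-1/(k+1)|\le\epsilon$. On the same interval, both partial derivatives of $\tau$ lie in $(0,1/2)$. Hence the value $\tau$ of any pair of our singular values lies in $[3/4,3/4+\epsilon]$. It follows that $0<t_k^\pm<2$, so Lemma 3.2 applies. It also follows that $|t_k^\pm-\tau|$ is within $2\epsilon$ of $1/(k+1)$. Since $4\epsilon<1/(g(g+1))$, we obtain

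$$|t-\tau|>|t'-\tau|\quad\text{if }t\text{ belongs to an earlier group than }t'.\tag{6.1}$$

Next we find the minimizers of $c$. Suppose that a permutation pairs $\lambda$ with $t$ and $\lambda'$ with $t'$, where $\lambda>\lambda'$. Exchanging the partners lowers $c$ by

$$\big(a(\lambda')-a(\lambda)\big)\big[(t-\tau)^2-(t'-\tau)^2\big],\qquad\tau=\tau(\lambda,\lambda').\tag{6.2}$$

By (6.1), this is positive if $t$ belongs to an earlier group than $t'$. Hence every minimizer pairs $\{\alpha_k,\beta_k\}$ with $\{t_k^-,t_k^+\}$ for each $k$. For an exchange within a group, (6.2) vanishes. So the minimizers of $c$ are exactly these $2^g$ permutations. Let $c_*$ be their common value.

Let $\pi_0$ pair $\alpha_k$ with $t_k^+$ and $\beta_k$ with $t_k^-$ for every $k$. Since $p(\pi)=c(\pi)-\sum_jb_{\pi(j)}t_j$, the exchange in group $k$ raises $p(\pi)$ by

$$2h_k\big(b(\alpha_k)-b(\beta_k)\big)=\frac{6\delta d_k}{25}.$$

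Take $p=p(\pi_0)+6\delta d_0/25$. By Theorem 2.4 and Lemma 3.2, the minimum in (1.2) is at most $\mathcal E_0+c_*-p$ if and only if some $\pi$ has $c(\pi)=c_*$ and $p(\pi)=p$. This happens if and only if some subset has sum $d_0$. In that case every optimal permutation satisfies both equations, so an optimal permutation also decides the instance. □

## 7. Approximate solutions

For $0<\varepsilon\le1$, put $L=\lceil M(1+1/\varepsilon)\rceil$ and consider the grid

$$x_{jk}=\frac{kp}{L\omega_j},\qquad j\le M,\quad 0\le k\le L.$$

Given a feasible $x$, round each $x_j/(1+\varepsilon)$ up to a grid value $x_j'$. Then

$$x_j'\ge\frac{x_j}{1+\varepsilon},\qquad\sum_j\omega_jx_j'\le\frac p{1+\varepsilon}+\frac{Mp}L\le p.\tag{7.1}$$

**THEOREM 7.1.** *Let $QR=RQ$, and let $q_i$, $r_i$, $\omega_j$, and $p$ be given rational numbers. A feasible $(\pi,x)$ whose filter (2.8) has error at most $1+\varepsilon$ times the minimum in (1.2) can be found in time polynomial in the input length and $1/\varepsilon$*

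(a) *deterministically, with $O(M^5/\varepsilon^2)$ arithmetic operations, if $T=N=I$;*

(b) *by a randomized algorithm, with probability at least $1/2$, in general.*

*Proof.* By (2.6), the filter has error at most $\mathcal E_0+\Phi(\pi,x)$. Since $\mathcal E_0\ge0$, it suffices to approximate $\min\Phi$. By (7.1), $\Phi(\pi,x')\le(1+\varepsilon)\Phi(\pi,x)$, so we may work on the grid.

(a) By Theorem 5.2, we may also require $\pi\in\mathcal F_M$. Let $\mathcal I$ and $\mathcal J$ be subintervals of $\{1,\dots,M\}$ of equal length. Let $C(\mathcal I,\mathcal J,k)$ be the least value of $\sum_{j\in\mathcal J}b_{\pi(j)}^2/(a_{\pi(j)}+x_j)$ over bijections $\pi:\mathcal J\to\mathcal I$ avoiding 132 and 3412 and grid values of total power at most $kp/L$. This is zero for empty intervals. Otherwise, Lemma 5.1 gives

$$C(\mathcal I,\mathcal J,k)=\min_{(i,j)}\ \min_{0\le k'\le k}\Big\{\frac{b_i^2}{a_i+x_{jk'}}+C\big(\mathcal I\setminus\{i\},\mathcal J\setminus\{j\},k-k'\big)\Big\},$$

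where $(i,j)$ is $(\max\mathcal I,\max\mathcal J)$, $(\min\mathcal I,\max\mathcal J)$, or $(\max\mathcal I,\min\mathcal J)$. There are $O(M^3L)$ states, each requiring $O(L)$ operations. Each value is a sum of at most $M$ rational numbers of polynomial length.

(b) We follow the rounding method of [13]. It uses the following consequence of [11]: in a multigraph with polynomially bounded integer weights, a perfect matching of prescribed weight, if one exists, can be found in randomized polynomial time.

Form a bipartite multigraph with vertices $i\le\rho$ and $j\le\rho$. For $j\le M$ and $0\le k\le L$, join $i$ to $j$ by an edge with label $k$ and cost $b_i^2/(a_i+x_{jk})$. For $j>M$, use one edge with label $0$ and cost $b_i^2/a_i$. We seek a cheapest perfect matching with total label at most $L$.

Try each edge cost $\bar c$ as the largest cost in such a matching. Delete the costlier edges, and round the other costs down to integer multiples of $\varepsilon\bar c/\rho$. This loses at most $\varepsilon\bar c$. Give each edge the weight $(\rho L+1)e+k$, where $e$ is its rounded cost in these units and $k$ is its label. The total weight determines both the total rounded cost and the total label. There are polynomially many totals, and we test all those whose label is at most $L$. The overall approximation factor is $(1+\varepsilon)^2$, so it remains to replace $\varepsilon$ by $\varepsilon/3$. □

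Without commutativity, Theorem 2.3 still yields a guarantee for the error reduction $\operatorname{tr}T^{-1}-\mathcal E(P)$. Consider the following semidefinite program in $l\times l$ matrices $X_{jk}\succeq0$:

$$\begin{gathered}\Gamma_\varepsilon=\max\sum_{j,k}\operatorname{tr}\big(K(x_{jk})X_{jk}\big)\\ \text{subject to }\sum_k\operatorname{tr}X_{jk}=1\ \ (j\le M),\quad\sum_{j,k}X_{jk}\preceq I,\quad\sum_{j,k}\omega_jx_{jk}\operatorname{tr}X_{jk}\le p.\end{gathered}\tag{7.2}$$

**THEOREM 7.2.** *For arbitrary data, $\Gamma/(1+\varepsilon)\le\Gamma_\varepsilon\le2\Gamma$. From a solution of (7.2), one can sample a feasible filter whose expected error reduction is at least $\Gamma_\varepsilon/2$.*

*Proof.* Take a solution $(v,x)$ of (2.4). Set $X_{jk}=v_jv_j^*$ when $x_{jk}=x_j'$, and $X_{jk}=0$ otherwise. By (7.1), this is feasible and $K(x_j')\succeq K(x_j)/(1+\varepsilon)$. The first inequality follows.

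Now take a solution of (7.2). For each $j$, the eigenvalues of $X_{j0},\dots,X_{jL}$ together form a probability distribution. Independently for each $j$, use it to draw an index $k$ and a unit eigenvector $v_j$ of $X_{jk}$, and set $x_j=x_{jk}$. Then $\sum\mathbf E\,v_jv_j^*\preceq I$, $\sum\mathbf E\,\omega_jx_j\le p$, and $\omega_jx_j\le p$.

Let $\phi_j=x_j(I+x_jR)^{-1}Bv_j$, and omit from all sums the terms with $\phi_j=0$. Since $v_j^*K(x_j)v_j=\phi_j^*Bv_j=\phi_j^*R\phi_j+\|\phi_j\|^2/x_j$, we have $\Gamma_\varepsilon=A_1+A_2$, where

$$A_1=\mathbf E\sum_j\phi_j^*R\phi_j,\qquad A_2=\mathbf E\sum_j\|\phi_j\|^2/x_j.$$

Define

$$s=\sum_j\sqrt{\omega_j}\,\|\phi_j\|,\qquad d_j=\Big(\frac{s\|\phi_j\|}{p\sqrt{\omega_j}}\Big)^{1/2},\qquad P=\sum_j\frac{f_j\phi_j^*}{d_j},\qquad F=\frac12\sum_jd_jv_jf_j^*.$$

Then $\operatorname{tr}(PP^*)\le p$. With $Y=\sum_jv_j\phi_j^*R^{1/2}$, formula (2.1) gives

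$$\operatorname{tr}T^{-1}-J(F,P)=\sum_j\phi_j^*Bv_j-\frac{\|Y\|^2}4-\frac{s^2}{4p}.$$

By independence, $\mathbf E\|Y\|^2\le A_1+\|\mathbf EY\|^2$ and $\mathbf Es^2\le pA_2+(\mathbf Es)^2$. The Cauchy–Schwarz inequality gives $(\mathbf Es)^2\le pA_2$. For every matrix $Z$, it also gives

$$|\operatorname{tr}(Z^*\mathbf EY)|^2\le A_1\,\mathbf E\sum_j\|Z^*v_j\|^2\le A_1\|Z\|^2,$$

so $\|\mathbf EY\|^2\le A_1$. Since $\mathcal E(P)\le J(F,P)$, the expected error reduction is at least $\Gamma_\varepsilon-(A_1+A_2)/2=\Gamma_\varepsilon/2$. No feasible filter reduces the error by more than $\Gamma$, so $\Gamma_\varepsilon\le2\Gamma$. □

## 8. Conclusions

For arbitrary data, the filter problem (1.2) reduces to choosing orthonormal signal components and their powers. When $Q$ and $R$ commute, the choice of components is a permutation, and the decomposition of [4] holds without a nondegeneracy hypothesis. If $R$ is invertible and $m\ge\operatorname{rank}H$, no other data admit that decomposition with $U$ independent of the power.

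For $T=N=I$, the question of intermediate power left open in [4] now has an answer. The permutations that are needed are exactly those avoiding 132 and 3412, and selecting the best one is NP-hard but admits a fully polynomial approximation scheme. For noncommuting $Q$ and $R$, we have proved only a factor of $2(1+\varepsilon)$ for the error reduction, and we do not know whether an approximation scheme exists.
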